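# Sensitivity analysis of quasistatic Tresca friction under one-way slip or strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the solution of the quasistatic Tresca friction problem depends on the load history, on smooth domains and without viscosity or regularization. We prove Hadamard directional differentiability, at every time and in the energy norm, in two situations. The first is the scalar problem in any dimension $d\ge2$, provided the friction threshold is never approached in both directions at the same time. This holds for every load that is alternately increased and decreased. The second is plane linear elasticity with bilateral contact, as well as the planar scalar problem, for piecewise smooth loads under strict complementarity. There the slip zones may move, and may slip in opposite directions. In both situations the derivative is the limit of a chain of Signorini problems. A smooth scalar example shows that differentiability can be lost when both assumptions fail at a single instant.

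**Keywords:** quasistatic Tresca friction; Signorini conditions; rate-independent system; sweeping process; sensitivity analysis; linear elasticity.

**AMS Classification:** 49K40, 49J40, 47J40, 74M10.

## 1 Introduction

**Mechanical context.** Friction opposes the slip velocity, so the state of a slowly loaded body depends on its whole loading history [10]. The static Tresca problem describes one increment of this evolution. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain, and let a prime denote the time derivative. The scalar quasistatic problem on $[0,T]$ is
$$
\begin{cases}-\Delta U+U=f&\text{in }\Omega,\\ |\partial_{\rm n}U|\le1,\quad U'\partial_{\rm n}U=-|U'|&\text{on }\Gamma=\partial\Omega.\end{cases}\tag{TP}
$$
For its elastic counterpart, let $d=2$ and split the components of $\partial\Omega$ into two nonempty families $\Gamma_0$ and $\Gamma$. The stress $\sigma(U)$ is given by a smooth, symmetric, uniformly positive elasticity tensor, possibly anisotropic. The problem is
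$$
\begin{cases}-\operatorname{div}\sigma(U)=f\ \text{ in }\Omega,\qquad U=0\ \text{ on }\Gamma_0,\\ U\cdot{\rm n}=0,\quad|\sigma_{\rm tan}|\le1,\quad U'_{\rm tan}\sigma_{\rm tan}=-|U'_{\rm tan}|\ \text{ on }\Gamma.\end{cases}\tag{EP}
$$
In both problems $f(0)=0$ and $U(0)=0$.

**Motivations.** Adly, Bourdin and Caubet [1] showed, under a twice epi-differentiability assumption, that the derivative of the static scalar Tresca problem solves a Signorini problem. They proposed linear elasticity and time-dependent processes as further directions. The subsequent papers [2, 5] treat shape perturbations and elasticity, but remain static.

The quasistatic problem is an infinite-dimensional sweeping process. Its directional derivative can jump in time, so it cannot simply be obtained from a linearized differential equation. Differentiability is known for parabolic obstacle problems [4, 9], for history-dependent Signorini problems [3], for scalar hysteresis operators [8] and for certain reflection maps [13].

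The closest work is that of Brokate and Christof [7]. They prove that a finite-dimensional polyhedral sweeping process is directionally differentiable at all inputs exactly when the polyhedron is non-obtuse. Friction lies outside this class: even for two coupled contact points, the admissible forces form an oblique parallelogram. In infinite dimensions, optimality conditions for a related rate-independent problem were obtained by viscous regularization [16]. We know of no earlier directional differentiability theorem for (TP) or (EP).

**Main results.** Fix a direction $\tilde f$ and a partition $0=t_0<\dots<t_n=t$. In the scalar case, put $Y_0=0$ and solve successively, with $\delta_j=Y_j-Y_{j-1}$,
$$
\begin{cases}-\Delta Y_j+Y_j=\tilde f(t_j)&\text{in }\Omega,\\ \partial_{\rm n}Y_j=0&\text{on }\Gamma^j_{\rm N},\\ \delta_j=0&\text{on }\Gamma^j_{\rm D},\\ \pm\delta_j\ge0,\quad\pm\partial_{\rm n}Y_j\ge0,\quad\delta_j\partial_{\rm n}Y_j=0&\text{on }\Gamma^j_{\rm S\pm}.\end{cases}\tag{SP$_j$}
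$$
The sets are read from the unperturbed solution. The set $\Gamma^j_{\rm N}$ slips at time $t_{j-1}$. The set $\Gamma^j_{\rm S\pm}$ consists of the other points where the friction force $-\partial_{\rm n}U$ reaches $\pm1$ during $[t_{j-1},t_j]$. The remainder is $\Gamma^j_{\rm D}$. Section 3.2 gives the weak formulation, which also covers (EP), and the sense in which partitions are refined.

We prove that the directional derivative of $U(t)$ exists in ${\rm H}^1(\Omega)$, and is the limit of $Y_n$, in the following cases.

* **One-way slip (Theorem 3.7).** The problem is (TP), $f\in{\rm W}^{1,1}(0,T;{\rm L}^p(\Omega))$ with $p>d$, and near each time the friction force stays away from one of its two thresholds. Nothing is assumed on the geometry of the stick, slip and Signorini zones. Corollary 3.8 gives a sufficient condition on the load alone, which covers cyclic loading.
* **Strict complementarity (Theorem 3.10).** The problem is (EP), or (TP) with $d=2$. The load is continuous and piecewise ${\rm C}^2$ in time, with values in ${\rm H}^1(\Omega)$. At every time the slip velocity has a left limit, which is nonzero on the threshold set in the sense of (H2) below.

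**Methodology.** If slip has only one sign, the difference quotients are monotone. This use of convexity follows [8, 9, 13]. We identify their limit by constructing supersolutions, using lattice arguments in the spirit of Mignot [14]. A Kato-type inequality then gives convergence in the energy norm.

Elasticity has no maximum principle, and opposite slips destroy convexity. We first show that the friction force is continuous in dimension two, so opposite slip zones are separated. Locally in time, the problem then becomes a one-way problem with a smoothing feedback. A different reduction of two-sided constraints to one-sided ones appears in [4]. Our feedback is not small. The main step is to prove that perturbed solutions keep slipping on nearly the whole slip zone, which makes the nonlinear part of the feedback a contraction.

**Additional comments.** No epi-differentiability assumption is needed. Some restriction is unavoidable, however: Section 4 gives a smooth load for (TP) at which differentiability fails. Our two conditions are sufficient, and we do not claim that they characterize differentiability.

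**Organization of the paper.** Section 2 collects the tools. The main results are proved in Section 3, and the counterexample is given in Section 4. Section 5 lists remaining questions. Appendix A contains the two facts specific to dimension two.

## 2 Basics of sweeping processes and potential theory

Put $V={\rm H}^{1/2}(\Gamma)$. The map $\varphi\mapsto\varphi^+$ is bounded and continuous on $V$, and $V$ embeds compactly in ${\rm L}^2(\Gamma)$. In this section $P\subset\Gamma$ is open,
$$W=V_P:=\{\varphi\in V\mid\varphi=0\text{ a.e. outside }P\},$$
and $B:W\to W^*$ is bounded, symmetric and coercive. The norms that $B$ induces on $W$ and $W^*$ are written $\|\cdot\|$. Lebesgue norms are written $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

For a closed subspace $J\subset W$, let $J_+$ be its nonnegative cone, $\Pi_J$ the orthogonal projection onto $J$, and $G_J=\Pi_JB^{-1}$. We put $G=B^{-1}$ and $e=G1$. For $r\in W^*$, the notation $r\perp J$ means that $r$ vanishes on $J$.

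### 2.1 Two evolutions

Let $I=[a,b]$ and $\ell,g\in{\rm W}^{1,1}(I;W^*)$. A *Tresca evolution* with load $\ell$ is a pair $(u,\lambda)$ with $u\in{\rm W}^{1,1}(I;W)$, $\lambda(t)\in{\rm L}^\infty(P)$ and
$$Bu+\lambda=\ell,\qquad|\lambda|\le1,\qquad\lambda u'=|u'|.$$
A *one-way evolution* with load $g$ is a function $p\in{\rm W}^{1,1}(I;W)$ such that
$$p'\ge0,\qquad s:=Bp-g\ge0,\qquad\langle s,p'\rangle=0.$$
We call $s$ the *slack*. Both evolutions are sweeping processes by a translated closed convex set, so the following is classical [6, 12, 15].

**Proposition 2.1.** *For each admissible initial value, each evolution exists, is unique, and is the uniform limit of its implicit Euler scheme. Tresca evolutions satisfy $\|u'\|\le\|\ell'\|$ and*
$$\|\lambda_1(t)-\lambda_2(t)\|\le\|\lambda_1(a)-\lambda_2(a)\|+\int_a^t\|\ell_1'-\ell_2'\|.\tag{1}$$
*Estimate (1) also holds with $(s,g)$ in place of $(\lambda,\ell)$.*

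### 2.2 Markov operators

For the rest of this section $B$ is *Markov*, meaning that $\langle B\varphi^+,\varphi^-\rangle\le0$ for all $\varphi\in W$. We repeatedly use the consequence that $\langle B\varphi,\varphi^+\rangle\le0$ implies $\varphi\le0$.

A *potential* is an element $\rho\in W$ with $B\rho\ge0$. Let $R\varphi$ be the element of least norm in $\{\rho\in W\mid\rho\ge|\varphi|\}$. It is a potential and depends continuously on $\varphi$. The formula $\|\varphi\|_c:=\|R\varphi\|$ defines a norm, monotone in $|\varphi|$, with
$$C^{-1}\|\varphi\|_{{\rm L}^2}\le\|\varphi\|_c\le\|\varphi\|.$$

An *ideal* is a closed subspace $J$ which contains every $\psi\in W$ such that $|\psi|\le|\varphi|$ for some $\varphi\in J$. By continuity of the lattice operations,
$$J(\omega):=\overline{\{\varphi\in W\mid|\varphi|\le C|\omega|\text{ for some }C\}}$$
is an ideal for every $\omega\in W$.

**Lemma 2.2.**

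(i) *If $\varphi_n$ is bounded in $W$ and decreases to $\varphi$, then $\|\varphi_n-\varphi\|_c\to0$.*

(ii) *Let $J$ be an ideal. Then ${\rm Id}-\Pi_J$ preserves positivity, and $G_Jr\ge0$ whenever $r\ge0$ on $J_+$. Hence, if $\rho$ is a potential and $|\varphi|\le\rho$, then $|\varphi-\Pi_J\varphi|\le\rho-\Pi_J\rho\le\rho$. In particular $\|\varphi-\Pi_J\varphi\|_c\le\|\varphi\|_c$.*

(iii) *If $\omega_n\to\omega$ in $W$, every element of $J(\omega)$ is a strong limit of elements of $J(\omega_n)$.*

*Proof.* (i) The convergence is weak. By Mazur's lemma, some finite convex combination of the $\varphi_n-\varphi$ has arbitrarily small norm. It dominates all later terms.

(ii) If $\varphi\ge0$, then $(\Pi_J\varphi-\varphi)^+\le|\Pi_J\varphi|$. So $(\Pi_J\varphi-\varphi)^+$ belongs to $J$, is orthogonal to $\Pi_J\varphi-\varphi$, and vanishes. For $G_Jr$, test its equation with $(G_Jr)^-$.

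(iii) If $|\varphi|\le C|\omega|$, truncate $\varphi$ at $\pm C|\omega_n|$. Conclude by density. ∎

**Lemma 2.3 (Comparison).** *Let $p$ be a one-way evolution with load $g$. If $\bar p:I\to W$ is nondecreasing, $B\bar p\ge g$ and $\bar p(a)\ge p(a)$, then $\bar p\ge p$.*

*Proof.* Let $p_j,s_j$ be the Euler iterates, and assume $p_{j-1}\le\bar p(t_{j-1})$. Then $\psi=(p_j-\bar p(t_j))^+\le p_j-p_{j-1}$, so $\langle s_j,\psi\rangle=0$. Hence $\langle B(p_j-\bar p(t_j)),\psi\rangle\le0$ and $\psi=0$. Pass to the limit. ∎

**Lemma 2.4 (Kato-type inequality).** *Let $\rho\in W$ satisfy $B\rho\ge\kappa$ for a constant $\kappa\ge0$, and put $N(r)=\sup\{\langle r,\varphi\rangle\mid\varphi\in W,\ 0\le\varphi\le\rho\}$. Any two Tresca evolutions satisfy*
$$\int_P\rho\,(\lambda_1-\lambda_2)^+(b)+\kappa\int_I\!\int_P(u_1'-u_2')^+\le\int_P\rho\,(\lambda_1-\lambda_2)^+(a)+\int_IN(\ell_1'-\ell_2').$$

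*Proof.* The function $N$ is sublinear and lower semicontinuous, and $N(r)=\int\rho r^+$ for $r\in{\rm L}^2(P)$.

Subtracting the two Euler steps gives $\mu+B\delta=r$ with $\mu\delta\ge0$. Here $\mu$ is the difference of the forces and $\delta$ that of the slip increments. The term $r$ is the previous $\mu$ plus the increment of $\ell_1-\ell_2$.

Fix $\psi\in W$ with $0\le\psi\le\rho$. For $\varepsilon>0$ set
$$\chi=\delta+\varepsilon\psi,\qquad\varphi=\min(\chi^+/\varepsilon,\rho),\qquad\chi_1=(\chi-\varepsilon\rho)^+.$$
Then $\chi=\varepsilon\varphi+\chi_1-\chi^-$ and $\min(\chi_1,\rho-\varphi)=\min(\chi^-,\varphi)=0$. The Markov property gives
$$\langle B\delta,\varphi\rangle\ge\varepsilon\|\varphi\|^2+\langle B\rho,\chi_1\rangle-\varepsilon\langle B\psi,\varphi\rangle\ge\kappa\int\chi_1-\frac\varepsilon4\|\psi\|^2.$$
As $\varepsilon\to0$, the function $\varphi$ tends to $\rho$, $\psi$ and $0$ on $\{\delta>0\}$, $\{\delta=0\}$ and $\{\delta<0\}$ respectively. Since $\mu\delta\ge0$, we obtain $N(r)\ge\int\mu\psi+\kappa\int\delta^+$. Thus $N(r)\ge N(\mu)+\kappa\int\delta^+$. Sum over the steps and use lower semicontinuity. ∎

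If $\underline\lambda\in{\rm W}^{1,1}(I;{\rm L}^2(P))$ and $|\underline\lambda|\le1$, then $(0,\underline\lambda)$ is a Tresca evolution with load $\underline\lambda$. Lemma 2.4 therefore gives
$$\underline\lambda(a)\le\lambda(a)\ \text{ and }\ \underline\lambda'\le\ell'\quad\Longrightarrow\quad\underline\lambda\le\lambda.\tag{2}$$

## 3 Main results

### 3.1 Functional setting

For $\varphi\in V$, let $E\varphi$ solve the homogeneous equation in $\Omega$ with trace $\varphi$. For (EP), this means tangential trace $\varphi$ and zero normal trace on $\Gamma$, and zero trace on $\Gamma_0$. Let $\langle A\varphi,\psi\rangle$ be the energy product of $E\varphi$ and $E\psi$. The operator $A:V\to V^*$ is symmetric and coercive, by Korn's inequality in the elastic case.

For (TP), $A$ is Markov. Indeed $|E\varphi|$ is an extension of $|\varphi|$ with the same energy as $E\varphi$.

Let $U^0[f]$ be the solution with homogeneous Dirichlet conditions on $\partial\Omega$, and put $\langle\ell,\varphi\rangle=\int_\Omega f\cdot E\varphi$. The solution of (TP) or (EP) is
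$$U[f]=U^0[f]+Eu,$$
where $(u,\lambda)$ is the Tresca evolution in $V$ with operator $A$, load $\ell$ and $u(0)=0$.

A *direction* is a function $\tilde f\in{\rm W}^{1,1}(0,T;{\rm L}^2(\Omega))$ with $\tilde f(0)=0$. Its boundary load is denoted by $h$.

### 3.2 A chain of Signorini problems

Let $\dot u(r)$ be the element $\omega\in V$ such that $\delta^{-1}\int_r^{r+\delta}\|u'-\omega\|\to0$ as $\delta\downarrow0$. If there is no such element, put $\dot u(r)=0$. Thus $\dot u=u'$ almost everywhere. For a partition $\pi$ with intervals $I_j=[t_{j-1},t_j]$, put
$$\omega_j=\dot u(t_{j-1}),\qquad|\pi|=\max_j|I_j|+\sum_j\int_{I_j}\|u'-\omega_j\|.$$

We say that $x^\pi\to x$ as $\pi\to0$ if, for every $\varepsilon>0$, there are a finite set $F$ and $\delta>0$ such that $\|x^\pi-x\|\le\varepsilon$ whenever $\pi\supset F$ and $|\pi|\le\delta$. Such partitions exist for all $F$ and $\delta$. To see this, add to $F$ a fine uniform grid, average over its shifts, and use continuity of translations in ${\rm L}^1$.

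Define $Z_j^\pm=\{x\in\Gamma\mid\operatorname{ess\,sup}_{t\in I_j}(\pm\lambda(t,x))=1\}$ and
$$\mathcal K_j=\overline{\{\varphi\in V\mid\varphi\le0\text{ a.e. off }Z_j^+,\ \varphi\ge0\text{ a.e. off }Z_j^-\}+\mathbb R\,\omega_j}.$$
The weak formulation of (SP$_j$) is $Y_j=U^0[\tilde f](t_j)+Ev_j$, where
$$v_0=0,\qquad v_j-v_{j-1}=\operatorname{proj}_{\mathcal K_j}\big(A^{-1}h(t_j)-v_{j-1}\big).\tag{3}$$
The projection is taken for the scalar product of $A$. Equivalently, $v_j-v_{j-1}\in\mathcal K_j$, and $\mu_j:=h(t_j)-Av_j$ is nonpositive on $\mathcal K_j$ and vanishes at $v_j-v_{j-1}$.

**Definition 3.1.** The solution map has a *Signorini derivative* at $f$ if, for every direction $\tilde f$ and every $t\in(0,T]$, the two limits in
$$\lim_{\tau\downarrow0}\frac{U[f+\tau\tilde f](t)-U[f](t)}{\tau}=\lim_{\pi\to0}Y_n$$
exist strongly in ${\rm H}^1(\Omega)$ and are equal. Here $\pi$ runs over the partitions of $[0,t]$.

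By (1), the first limit is then a Hadamard directional derivative. Our hypotheses pass to subintervals $[0,t]$, so we only treat $t=T$.

We shall restart both constructions at a time $a$ from a force perturbation $\nu\in V^*$.

* If $|\lambda(a)+\tau\nu|\le1$, let $(u_\tau,\lambda_\tau)$ have load rate $\ell'+\tau h'$ and initial force $\lambda(a)+\tau\nu$. Put $\mu^\tau=(\lambda_\tau-\lambda)/\tau$.
* If $a\in\pi$, put $\mu^\pi(a)=\nu$ and $\mu^\pi(t_j)=r-A\operatorname{proj}_{\mathcal K_j}(A^{-1}r)$, where $r=\mu^\pi(t_{j-1})+h(t_j)-h(t_{j-1})$.

The index $\alpha$ stands for either $\tau$ or $\pi$. Convergence as $\alpha\to0$ means that both limits exist and coincide. By (1), and because ${\rm Id}-\operatorname{proj}_{\mathcal K_j}$ is nonexpansive,
$$\|\mu_1^\alpha(b)-\mu_2^\alpha(b)\|\le\|\nu_1-\nu_2\|+\int_a^b\|h_1'-h_2'\|.\tag{4}$$
Our goal is the convergence of $\mu^\alpha(T)$ in $V^*$ when $a=0$ and $\nu=0$.

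### 3.3 The derivative of a one-way evolution

In this subsection $B$ is a Markov operator on $W=V_P$, and $p$ is a one-way evolution on $I=[a,b]$ with load $g$ and $p(a)=0$. We assume that its slack is bounded in ${\rm L}^\infty(P)$ and that, for some modulus of continuity $\varpi$,
$$s(t)\le s(r)+\varpi(t-r)\qquad(r\le t).\tag{5}$$

For an interval $I'\subset I$, put $s_{I'}=\operatorname{ess\,inf}_{t\in I'}s(t,\cdot)$. Define the ideals
$$L(I')=\{\varphi\in W\mid s_{I'}\varphi=0\},\qquad L(t)=\{\varphi\in W\mid s(t)\varphi=0\}.$$
Since $s$ is weakly continuous in ${\rm L}^2(P)$, we have $s_{I'}\le s(t)$ for every $t\in I'$. Moreover,
$$I'_n\text{ shrinks to }t,\quad\varphi_n\in L(I'_n),\quad\varphi_n\rightharpoonup\varphi\quad\Longrightarrow\quad\varphi\in L(t).\tag{6}$$
Indeed, (5) gives $\int s(\max I'_n)|\varphi_n|\to0$, and $\varphi_n\to\varphi$ in ${\rm L}^2$. In particular $\dot p(t)\in L(t)$.

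Fix $\nu\in{\rm L}^\infty(P)$ with $\tau\nu\le s(a)$ for small $\tau$, and let
$$\mathcal X=\{k\in{\rm W}^{1,1}(I;{\rm L}^\infty(P))\mid k(a)=\nu\}.$$
For $k\in\mathcal X$, define $D_\tau k$ by requiring $p+\tau D_\tau k$ to be the one-way evolution with load $g+\tau k$ and initial value $0$.

Define $D_\pi k(t_j)=q_j$ by (3), with $B$ and $k$ in place of $A$ and $h$, with $\omega_j=\dot p(t_{j-1})$, and with
$$\mathcal K_j=\overline{L(I_j)_++\mathbb R\omega_j}=\{\varphi\in L(I_j)\mid\varphi^-\in J(\omega_j)\}.$$
The last equality follows from $\varphi=\varphi^+-\varphi^-$ and continuity of the lattice operations. Statements about $D_\pi$ always refer to the nodes of $\pi$.

The following discrete comparison holds:
$$(w-q_{j-1})^-\in J(\omega_j)\ \text{ and }\ k(t_j)-Bw\le0\text{ on }L(I_j)_+\quad\Longrightarrow\quad q_j\le w.\tag{7}$$
Indeed $\psi=(q_j-w)^+$ belongs to $L(I_j)$, and $q_j-q_{j-1}-\psi=\min(q_j,w)-q_{j-1}$ belongs to $\mathcal K_j$. So $\langle k(t_j)-Bq_j,\psi\rangle\ge0$, and therefore $\langle B(q_j-w),\psi\rangle\le0$.

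**Proposition 3.2.** *For each $t$, $D_\tau k(t)$ decreases as $\tau\downarrow0$ to an element $Dk(t)\in W$. The convergence holds weakly and in $\|\cdot\|_c$. Both $k(t)-BD_\tau k(t)$ and $k(t)-BDk(t)$ are nonpositive on $L(t)_+$. Finally,*
$$|D_\alpha k-D_\alpha\tilde k|\le\Big(\sup_t\|k(t)-\tilde k(t)\|_\infty\Big)e,\tag{8}$$
*and the same estimate holds for $D$.*

*Proof.* For $\tau<\sigma$, the function $p+\tau D_\sigma k$ is a convex combination of $p$ and $p+\sigma D_\sigma k$. It is nondecreasing and satisfies $B(p+\tau D_\sigma k)\ge g+\tau k$. Lemma 2.3 gives $D_\tau k\le D_\sigma k$. The quotients are bounded in $W$, uniformly in $t$, by Proposition 2.1. So Lemma 2.2(i) applies.

The sign assertion follows from $k-BD_\tau k\le s/\tau$. For (8), add a multiple of $e$ to one solution and use Lemma 2.3 or (7). ∎

From now on we write $q=Dk$ and $q^\tau=D_\tau k$. The next lemma is the link between $q$ and Signorini's conditions.

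**Lemma 3.3.** *Let $r<t$ in $I$, and let $\bar k\in{\rm L}^\infty(P)$ satisfy $k\le\bar k$ on $[r,t]$. Suppose that $w\in W$ satisfies*
$$(w-q(r))^-\in J(\dot p(r)),\qquad\bar k-Bw\le0\text{ on }L([r,t])_+.$$
*Then $q(t)\le w$.*

*Proof.* Fix $\varepsilon>0$ and put $\omega=\dot p(r)$. The polar of the convex cone $\{\zeta\in W^*\mid\zeta\le Cs_{[r,t]}\text{ for some }C\}$ is $L([r,t])_+$. By the bipolar theorem there is $\hat w$ with
$$\|\hat w-w\|\le\varepsilon,\qquad\bar k-B\hat w\le Cs_{[r,t]}.$$
Choose $\psi\ge-C_1\omega$ with $\|w-q(r)-\psi\|\le\varepsilon$, taking $C_1=0$ if $\omega=0$. Choose $\sigma$ with $\|q^\sigma(r)-q(r)\|_c\le\varepsilon$. Put
$$\xi=\hat w-q^\sigma-\psi+C_1(p'-\omega).$$
For some $\delta<t-r$, the mean of $\|\xi\|_c$ over $(r,r+\delta)$ is at most $4\varepsilon$.

Let $\theta$ equal $0$ before $r$, equal $1$ after $r+\delta$, and be affine in between. Set $z=(1-\theta)q^\sigma+\theta\hat w$. For small $\tau$ we have $B(p+\tau z)\ge g+\tau k$ on $[a,t]$. Also $(q^\sigma)'\ge-p'/\sigma$ and $\hat w-q^\sigma\ge\xi-C_1p'$. Hence, for small $\tau$,
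$$(p+\tau z)'\ge\Big(1-\frac\tau\sigma-\frac{\tau C_1}\delta\Big)p'+\tau\theta'\xi\ge\tau\theta'\xi.$$
Lemma 2.3 therefore applies to $\bar p=p+\tau z+\tau\int_a^{\cdot}\theta'R\xi$. It gives $q(t)\le q^\tau(t)\le\hat w+\rho$ with $\|\rho\|\le4\varepsilon$. Let $\varepsilon\to0$. ∎

**Proposition 3.4.** *There are elements $\rho_\pi\ge0$ of $W$, with $\|\rho_\pi\|\to0$ as $|\pi|\to0$, such that at all nodes and for all small $\tau$,*
$$Dk-\rho_\pi\le D_\pi k\le D_\tau k+\rho_\pi/\tau.$$
*Consequently $\|D_\alpha k(b)-Dk(b)\|_c\to0$ as $\alpha\to0$.*

*Proof.* Let $c_\pi$ be the largest ${\rm L}^\infty$ oscillation of $k$ on an interval of $\pi$. Apply Lemma 3.3 inductively, with $\bar k=k(t_j)+c_\pi$ and $w=q_j+c_\pi e$. This gives $q(t_j)\le q_j+c_\pi e$.

For the other bound, put
$$w_j=q^\tau(t_j)+\frac1\tau\Big(\varpi(|\pi|)\,e+\sum_{i\le j}R\Big(\int_{I_i}(p'-\omega_i)\Big)\Big).$$
Since $p+\tau q^\tau$ is nondecreasing, $w_j-w_{j-1}\ge-|I_j|\omega_j/\tau$. By (5), $k(t_j)-Bw_j\le s_{I_j}/\tau$. Induction and (7) give $q_j\le w_j$.

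For the last assertion, let $\pi\to0$ and then $\tau\to0$. ∎

To reach the energy norm we need one more estimate. Write ${\rm Var}_\infty$ and ${\rm Var}_1$ for the total variation in time with values in ${\rm L}^\infty$ and ${\rm L}^1$.

**Lemma 3.5.** *Let $k^\alpha\in\mathcal X$ have bounded ${\rm Var}_\infty$. Assume that the slacks of $p$ and $p+\tau D_\tau k^\tau$ are functions bounded by $2$. If $D_\alpha k^\alpha(b)$ is Cauchy for $\|\cdot\|_c$ as $\alpha\to0$, then it converges strongly in $W$.*

*Proof.* Put $x_\alpha=D_\alpha k^\alpha(b)$. It suffices to prove that $|\langle Bx_\alpha,\varphi\rangle|\le C\|\varphi\|_c$ for all $\varphi\in W$, since then $\|x_\alpha-x_\beta\|^2\le2C\|x_\alpha-x_\beta\|_c$.

For $\alpha=\tau$, both evolutions are Tresca evolutions, with force equal to $1$ minus the slack. Apply Lemma 2.4 in both orders, with $\rho=R\varphi$ and $\kappa=0$.

For $\alpha=\pi$, write $\delta_j=q_j-q_{j-1}$ and $\mu_j=k^\pi(t_j)-Bq_j$, and let $d_j$ be the increment of $k^\pi$. Put $J_j=J(|\delta_j|+\omega_j)$. If $|\psi|\le|\delta_j|+\omega_j$, then $\delta_j\pm\psi\in\mathcal K_j$. Hence $\mu_j\perp J_j$, and
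$$\delta_j=G_{J_j}(\mu_{j-1}+d_j),\qquad\langle\mu_j,\varphi\rangle=\langle\mu_{j-1}+d_j,\varphi-\Pi_{J_j}\varphi\rangle.\tag{9}$$
The bound follows by induction from Lemma 2.2(ii). ∎

In general $Dk$ can jump in time. Strict complementarity prevents this.

**Proposition 3.6.** *Assume that $\nu\perp L(a)$. Assume also that, for every $t\in(a,b]$, $\dot p(r)$ has a strong limit $\omega(t)$ as $r\uparrow t$, with $J(\omega(t))=L(t)$. Then, for $k\in\mathcal X$:*

(i) *$k(t)-BDk(t)\perp L(t)$ for all $t\in I$;*

(ii) *$Dk\in{\rm C}(I;{\rm L}^1)$, and $D_\alpha k\to Dk$ in ${\rm L}^1$ uniformly in time;*

(iii) *$\langle k(t)-BD_\tau k(t),G_{L(t)}1\rangle\to0$ uniformly in time.*

*Proof.* Put $\mu=k-Bq$. Since $q\le q^\sigma$ and $q^\sigma$ is continuous, Proposition 3.2 gives
$$\|(q(r)-q(t))^+\|_c\to0\quad\text{as }r\to t.\tag{10}$$

(i) The case $t=a$ is assumed. For $t>a$, put $\varphi=-G_{L(t)}\mu(t)$, which is nonnegative by Lemma 2.2(ii). Let $r\uparrow t$. By (6),
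$$w_r:=q(t)+G_{L([r,t])}\mu(t)\to q(t)-\varphi.$$
By Lemma 2.2(iii), there are $\varphi_r\in J(\dot p(r))$ tending to $\varphi$. Let $c_r$ be the oscillation of $k$ on $[r,t]$, and put
$$w=w_r+R(w_r+\varphi_r-q(t))+R\big((q(r)-q(t))^+\big)+c_re.$$
Then $w-q(r)\ge-\varphi_r$, and Lemma 3.3 applies with $\bar k=k(t)+c_r$. In the limit, $q(t)\le q(t)-\varphi$. Hence $\varphi=0$.

(ii) First let $r_n\uparrow t$ with $q(r_n)\rightharpoonup\hat q$. By (i) and Lemma 2.2(iii), $k(t)-B\hat q\perp L(t)$.

Apply Lemma 3.3 with a constant $\bar k\ge k$, and with $w-q(r_n)$ the projection of $G\bar k-q(r_n)$ onto $L([r_n,t])_+$. It shows that $(q(t)-q(r_n))^+\in L([r_n,t])$. By (6), $(q(t)-\hat q)^+\in L(t)$. Since $B(q(t)-\hat q)\perp L(t)$, we get $q(t)\le\hat q$. Equality follows from (10). Thus $q$ is left continuous in ${\rm L}^1$.

Next let $t<b$ and $\varepsilon>0$. The functions $\zeta$ satisfying $|\zeta|\le Cs_{[t,t+\delta]}$ for some $C,\delta>0$ form a subspace whose annihilator is $L(t)$, by (6). By (i), we can choose one such that $w=G(k(t)-\zeta)$ satisfies $\|w-q(t)\|\le\varepsilon$. Shrink $\delta$ so that $k$ oscillates by at most $\varepsilon$ on $[t,t+\delta]$.

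For small $\tau$, the function $p+\tau w$ is a one-way evolution on that interval, with load $g+\tau k(t)$ and slack $s-\tau\zeta$. Lemma 2.3 gives $w\le q^\tau+R(w-q(t))+\varepsilon e$ there. Let $\tau\to0$. Together with (10), this proves that $q$ is right continuous for $\|\cdot\|_c$.

Dini's theorem, applied to $\int(q^\tau-q)$, gives uniform convergence for $\alpha=\tau$. Proposition 3.4 then gives it for $\alpha=\pi$.

(iii) By (i), the quantity at time $r$ equals
$$-\langle B(q^\tau-q)(r),G_{L(r)}1\rangle=-\int\Pi_{L(r)}(q^\tau-q)(r).$$
Let $\tau_n\to0$ and $r_n\to t$. If $r_n\ge t$, monotonicity in $\tau$ and right continuity give $\|(q^{\tau_n}-q)(r_n)\|_c\to0$, and Lemma 2.2(ii) concludes. If $r_n<t$, then $(q^{\tau_n}-q)(r_n)\rightharpoonup0$ by (ii). Moreover $L(r_n)$ Mosco converges to $L(t)$, by (6) and Lemma 2.2(iii). So $G_{L(r_n)}1$ converges strongly, which again concludes. ∎

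### 3.4 The scalar problem with one-way slip

**Theorem 3.7.** *Consider (TP) with $d\ge2$, $f\in{\rm W}^{1,1}(0,T;{\rm L}^p(\Omega))$, $p>d$, and $f(0)=0$. Assume:*

**(H1)** *Each $t\in[0,T]$ has a neighbourhood on which, for some $\eta>0$, either $\lambda\ge-1+\eta$ throughout or $\lambda\le1-\eta$ throughout.*

*Then the solution map has a Signorini derivative at $f$.*

*Proof.* Elliptic regularity gives $\ell\in{\rm W}^{1,1}(0,T;{\rm L}^\infty(\Gamma))$. Split $[0,T]$ into finitely many intervals $[a,b]$ on each of which one alternative of (H1) holds and $\int_a^b\|\ell'\|_\infty\le\eta/2$. We show that convergence of $\mu^\alpha(a)$ implies convergence of $\mu^\alpha(b)$. By symmetry, assume $\lambda\ge-1+\eta$.

By (4), we may assume that $h$ is smooth, and replace all the initial values $\mu^\alpha(a)$ by $\nu=\mu^\sigma(a)$ for one small $\sigma$. This $\nu$ is bounded. By convexity it is admissible for every $\tau\le\sigma$.

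By (2), $\lambda(t)\ge\lambda(r)-\int_r^t\|\ell'\|_\infty$, which is (5) for $s=1-\lambda$. The same argument gives $\lambda_\tau>-1$ for small $\tau$. Hence $u-u(a)$ and $u_\tau-u_\tau(a)$ are one-way evolutions with $P=\Gamma$ and $B=A$. With $k=\nu+h-h(a)$, we have
$$\mu^\alpha(b)=k(b)-AD_\alpha k(b).$$
Proposition 3.4 and Lemma 3.5 conclude the proof. ∎

**Corollary 3.8.** *Let $f\in{\rm W}^{1,1}(0,T;{\rm L}^p(\Omega))$, $p>d$, with $f(0)=0$. Suppose that $[0,T]$ splits into finitely many intervals with the following property. On each of them, for a fixed sign, $\pm(f(t)-f(r))$ is nonnegative and not identically zero whenever $r<t$. Then the solution map of (TP) has a Signorini derivative at $f$.*

*Proof.* We may assume that the signs alternate. Consider an increasing interval with initial time $r$. By Hopf's lemma, $\ell(t)-\ell(r)$ has a positive minimum on $\Gamma$ for $t>r$. By (2),
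$$\lambda(t)\ge\min\big(1,\lambda(r)+\ell(t)-\ell(r)\big).$$
So $\lambda$ stays away from $-1$, locally uniformly after $r$, up to and including the final time of the interval. Decreasing intervals are symmetric.

In particular $\lambda\le1-\eta$ at $r$ and just before it, by the preceding interval or because $\lambda(0)=0$. Just after $r$, the function $\lambda(r)+\ell(t)-\ell(r)$ takes values in $[-1,1-\eta/2]$. By uniqueness it equals $\lambda(t)$. Thus (H1) holds. ∎

### 3.5 Plane elasticity under strict complementarity

We now consider (EP), or (TP) with $d=2$. The load $f:[0,T]\to{\rm H}^1(\Omega)$ is continuous, is ${\rm C}^2$ on each of finitely many closed intervals covering $[0,T]$, and satisfies $f(0)=0$. Then $\ell$ has the same regularity with values in ${\rm H}^1(\Gamma)$. By Proposition A.2, $\lambda$ is continuous on $[0,T]\times\Gamma$. Put
$$Z(t)=\{x\in\Gamma\mid|\lambda(t,x)|=1\},\qquad L(t)=\{\varphi\in V\mid\varphi=0\text{ a.e. off }Z(t)\}.$$
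Strict complementarity is the following condition.

**(H2)** For every $t\in(0,T]$, $\dot u(r)$ has a limit $\omega(t)$ in $V$ as $r\uparrow t$, and $J(\omega(t))=L(t)$.

**Remark 3.9.** The equality in (H2) holds if $\omega(t)$ is continuous and has finitely many zeros in $Z(t)$. Indeed, truncate an element of $L(t)$ and multiply it by logarithmic cut-offs vanishing near these zeros. The products lie in $J(\omega(t))$ and converge weakly to the truncation.

Thus (H2) allows slip arcs that nucleate at points, travel, merge, or lock abruptly when the load is reversed. It excludes an arc that is at the threshold with zero incoming velocity.

**Theorem 3.10.** *For (EP), or (TP) with $d=2$, let $f$ have the regularity stated above and assume (H2). Then the solution map has a Signorini derivative at $f$.*

*Proof.* Consider the following property.

(C$_{a,b}$) For every $h$, and all admissible initial values $\mu^\alpha(a)$ converging in $V^*$ to some $\nu\perp L(a)$, the values $\mu^\alpha(b)$ converge in $V^*$ to a limit that vanishes on $L(b)$.

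This property is transitive. The space ${\rm C}_c^\infty(\Gamma\setminus Z(a))$ has annihilator $L(a)$, so it is dense in $L(a)^\perp$. By (4), it suffices to check (C$_{a,b}$) for *smooth data*, meaning that
$$\mu^\alpha(a)=\nu\in{\rm C}_c^\infty(\Gamma\setminus Z(a)),\qquad h\text{ is smooth, and constant in time near }a.$$
For such data, continuity of $\lambda$ and uniqueness give $\delta>0$ such that, for all $\pi$ and all small $\tau$,
$$\mu^\alpha(t)=\nu\perp L(t)\qquad(a\le t\le a+\delta).\tag{11}$$

Moreover $\lambda_\tau\to\lambda$ uniformly. Indeed, $\lambda_\tau$ is reached from rest by inserting at time $a$ a slip-free loading from $\lambda(a)$ to $\lambda(a)+\tau\nu$. Proposition A.2 therefore gives equicontinuity in space, and (1) gives convergence in $V^*$ uniformly in time.

In Steps 1 to 5 we fix $b\in(0,T]$ and prove (C$_{a,b}$) for all $a<b$ sufficiently close to $b$. The required closeness will not depend on $\nu$ or $h$. If $Z(b)$ is empty, nothing slips near $b$ and the assertion is immediate.

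*Step 1: a one-way problem with feedback.* Choose $S\in{\rm C}^\infty(\Gamma)$ equal to $\pm1$ on the disjoint compact sets $\{\pm\lambda(b)\ge1/2\}$. Write $A=B+Q_0$ as in Proposition A.1, with range smaller than the distance between these sets.

For $0<\eta<1/2$, let $P=\{|\lambda(b)|>1-\eta\}$ and $W=V_P$. These spaces decrease to $L(b)$ as $\eta\downarrow0$. Multiplication by $S$ is an involution of $W$, and on $W$,
$$SAS=B+Q,\qquad Q=SQ_0S.$$
There is $C_0\ge1$, independent of $\eta$, such that
$$\|Q\|_{{\rm L}^1\to{\rm L}^\infty}\le C_0,\qquad\|({\rm Id}+QG)^{-1}\|_{{\rm L}^\infty\to{\rm L}^\infty}\le C_0.\tag{12}$$
Indeed the inverse is ${\rm Id}-Q(B+Q)^{-1}$, and $A$ is coercive.

For $a$ close to $b$ and $\tau$ small, on $I=[a,b]$ both $\lambda$ and $\lambda_\tau$ have the sign of $S$ on $P$, and have modulus less than $1$ outside $P$. Hence
$$p=S(u-u(a)),\qquad p_\tau=S(u_\tau-u_\tau(a))$$
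are one-way evolutions in $W$ for $B$, with slacks $1-S\lambda$ and $1-S\lambda_\tau$. Multiplication by $S$ also maps the cones of Section 3.2 onto those of Section 3.3. That section applies with initial value $S\nu$, and the assumptions of Proposition 3.6 hold.

Write $\mu^\alpha=\nu+h-h(a)-ASx^\alpha$ with $x^\alpha(t)\in W$. Then
$$x^\alpha=D_\alpha k^\alpha,\qquad k^\alpha=k_0-Qx^\alpha,\qquad k_0=S(\nu+h-h(a))|_P.\tag{13}$$
Here $k^\pi$ is interpolated affinely between nodes.

*Step 2: persistence of slip.* Put $\vartheta=1/(6C_0^2)$. Call an ideal $J\subset W$ *full* if $\int(e-\Pi_Je)\le\vartheta$. An ideal containing a full one is full. For a full ideal, Lemma 2.2(ii) gives
$$\|\varphi-\Pi_J\varphi\|_1\le\vartheta m\ \text{ if }|\varphi|\le me,\qquad\|Gy-G_Jy\|_1\le\vartheta\|y\|_\infty.\tag{14}$$
We claim that, choosing first $\eta$, then $b-a$, then $\tau$ small enough,
$$L(t)\ \ (t\in I),\qquad J(\dot p(t))\ \ (a\le t<b),\qquad J_\tau(t):=J\big(\min(p',p_\tau')(t)\big)\ \ (\text{a.e. }t)\tag{15}$$
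are all full.

Put $\omega=\omega(b)$, so that $S\omega=|\omega|$. We have
$$\int\Pi_Je=\max_{\varphi\in J}\Big(2\int\varphi-\langle B\varphi,\varphi\rangle\Big).$$
Since $W$ decreases to $L(b)=J(\omega)$, Lemma 2.2(iii) gives $\gamma>0$ with the following property. For all small $\eta$, the ideal $J(\tilde\omega)$ is full whenever $\tilde\omega\in W$ is within distance $\gamma$ of $|\omega|$. By (H2) and continuity of the minimum, it remains to make $u_\tau'$ uniformly close to $\omega$.

For this we use the norms and orthogonal projections of $A$, marked by the letter $A$. Put $F=A^{-1}\ell'(b-)$. If $\varphi\in L(t)_+$, the function $r\mapsto\int S\lambda(r)\varphi$ is maximal at $t$. So $\lambda'(t)\perp L(t)$ for a.e. $t$. Letting $t\uparrow b$ and using Lemma 2.2(iii), we find
$$\omega=\Pi^A_{L(b)}F.$$

Applying (1) to time translates gives
$$\|\lambda_\tau'(t)\|_A\le\|\lambda_\tau'(r)\|_A+\int_r^t\|\ell''+\tau h''\|_A\qquad\text{for a.e. }r<t.$$
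By (11), $\lambda_\tau'=\lambda'$ near $a$. Therefore $\|F-u_\tau'\|_A\le\|F-\omega\|_A+o(1)$ a.e. on $I$, where the uniform error vanishes as $\tau\to0$ and then $a\to b$. Since $u_\tau'$ and $\omega$ lie in $W$, Pythagoras' theorem yields
$$\|u_\tau'-\Pi_W^AF\|_A^2\le\|\omega-\Pi_W^AF\|_A^2+o(1).$$
Finally $\Pi_W^AF\to\omega$ as $\eta\downarrow0$. This proves (15). We now fix $\eta$ and $a$.

*Step 3: bounded variation of the feedback.* We claim that
$${\rm Var}_1(x^\alpha-Gk^\alpha)\le\int e|\nu|+3\vartheta\,{\rm Var}_\infty k^\alpha.\tag{16}$$

For $\alpha=\tau$, put $y=(k^\tau)'$ and $z=G_{J_\tau}y$. The function $z$ is measurable in time. Indeed $\Pi_{J(\tilde\omega)}$ is the pointwise limit, as $n\to\infty$, of the projections onto $\{|\varphi|\le n|\tilde\omega|\}$, and these depend continuously on $\tilde\omega$.

Now $z$ vanishes wherever $p'$ or $p_\tau'$ does. So the velocities $p'+\tau z^+$ and $p_\tau'+\tau z^-$ define Tresca evolutions in $W$, for $B$, with the unchanged forces $S\lambda$ and $S\lambda_\tau$. These velocities differ by $\tau((x^\tau)'-z)$, and the load rates differ by $\tau(y-Bz)$. For $0\le\varphi\le e$, (14) gives
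$$|\langle y-Bz,\varphi\rangle|=|\langle y,\varphi-\Pi_{J_\tau}\varphi\rangle|\le\vartheta\|y\|_\infty.$$
Apply Lemma 2.4 in both orders, with $\rho=e$ and $\kappa=1$. We obtain
$$\int_I\|(x^\tau)'-z\|_1\le\int e|\nu|+2\vartheta\int_I\|y\|_\infty.$$
Since $\|z-Gy\|_1\le\vartheta\|y\|_\infty$, (16) follows.

For $\alpha=\pi$, use the notation of (9). Each $J_j$ contains $J(\omega_j)$ and is therefore full. Put $n_j=\sup_{|\varphi|\le e}\langle\mu_j,\varphi\rangle$. For $|\varphi|\le e$ and $\|y\|_\infty\le1$,
$$\langle\mu_j,\varphi\rangle+\int y\,G_{J_j}\mu_{j-1}=\langle\mu_{j-1},\varphi-\Pi_{J_j}\varphi+G_{J_j}y\rangle+\langle d_j,\varphi-\Pi_{J_j}\varphi\rangle.$$
The first test function on the right has modulus at most $(e-\Pi_{J_j}e)+\Pi_{J_j}e=e$. Hence
$$n_j+\|\delta_j-G_{J_j}d_j\|_1\le n_{j-1}+\vartheta\|d_j\|_\infty.$$
Summation and (14) give (16).

By (13), $({\rm Id}+QG)k^\alpha=k_0-Q(x^\alpha-Gk^\alpha)$. Since $3\vartheta C_0^2=1/2$, estimates (12) and (16) show that ${\rm Var}_\infty k^\alpha$ is bounded.

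*Step 4: convergence of the feedback.* Let $k,\tilde k\in\mathcal X$ and $m=\sup_t\|k-\tilde k\|_\infty$. At a given time, put $\zeta=k-BD_\alpha k$ and $\tilde\zeta=\tilde k-BD_\alpha\tilde k$. For every ideal $J$,
$$\Pi_J(D_\alpha k-D_\alpha\tilde k)=G_J(k-\tilde k)-G_J(\zeta-\tilde\zeta).$$
If $J$ is full, (8) and (14) give
$$\|D_\alpha k-D_\alpha\tilde k-G(k-\tilde k)\|_1\le2\vartheta m+\|G_J(\zeta-\tilde\zeta)\|_1.\tag{17}$$

The same estimate holds for $D$. In that case the last term vanishes for $J=L(t)$, by Proposition 3.6(i). Consequently
$$k\longmapsto({\rm Id}+QG)^{-1}\big(k_0-Q(Dk-Gk)\big)$$
extends from the dense subset $\mathcal X$ to a strict contraction of $\{k\in{\rm C}(I;{\rm L}^\infty(P))\mid k(a)=S\nu\}$. Approximating its fixed point, we obtain for each $\varepsilon>0$ some $\tilde k\in\mathcal X$ with
$$\sup_t\|k_0-QD\tilde k-\tilde k\|_\infty\le\varepsilon.\tag{18}$$

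Apply (17) to this $\tilde k$ and to $k=k^\alpha$. For $\alpha=\pi$, take $J=J(\omega_j)$ at the node $t_j$, $j\ge1$. The last term of (17) is then zero.

For $\alpha=\tau$, take $J=J_\tau(t)\subset L(t)$. Then $\zeta\perp J$, because both slacks vanish where both solutions slip. Moreover $\tilde\zeta\le0$ on $L(t)_+$, and $|G_Jy|\le G_{L(t)}1$ when $\|y\|_\infty\le1$. Hence
$$\|G_J\tilde\zeta\|_1=\sup_{\|y\|_\infty\le1}\langle\tilde\zeta,G_Jy\rangle\le-\langle\tilde\zeta,G_{L(t)}1\rangle.$$
This tends to zero uniformly in time, by Proposition 3.6(iii).

Subtract (18) from (13), and use (12), (17) and Proposition 3.6(ii). The number $m_\alpha=\sup_t\|k^\alpha-\tilde k\|_\infty$ satisfies
$$m_\alpha\le C_0\varepsilon+2\vartheta C_0^2m_\alpha+o(1).$$
Thus $\limsup_\alpha m_\alpha\le2C_0\varepsilon$.

*Step 5: proof of (C$_{a,b}$).* By (8) and Proposition 3.4,
$$\limsup_\alpha\|x^\alpha(b)-D\tilde k(b)\|_c\le C\varepsilon,$$
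with $C$ independent of $\varepsilon$. So $x^\alpha(b)$ is Cauchy for $\|\cdot\|_c$. By Step 3 and Lemma 3.5, it converges in $W$. Therefore $\mu^\alpha(b)$ converges in $V^*$.

By Proposition 3.6(i),
$$G_{L(b)}S\mu^\alpha(b)=G_{L(b)}(k^\alpha-\tilde k)(b)-\Pi_{L(b)}(x^\alpha-D\tilde k)(b).$$
In the limit, the $\|\cdot\|_c$ norm of the right side is at most $C\varepsilon$. Hence the limit of $\mu^\alpha(b)$ vanishes on $L(b)$.

*Step 6: backward continuation.* Let $a_*$ be the infimum of the times $a$ such that (C$_{a',T}$) holds for all $a'\in[a,T]$. Steps 1 to 5 give $a_*<T$.

For smooth data at $a_*$, (11) carries the initial value unchanged to a later time, where the property is known. Thus (C$_{a_*,T}$) holds. If $a_*>0$, Steps 1 to 5 with $b=a_*$, together with transitivity, contradict the definition of $a_*$. Hence (C$_{0,T}$) holds. Taking $\nu=0$ proves the theorem. ∎

## 4 Illustration with a counterexample

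The mechanism below is the failure at an obtuse corner found by Brokate and Christof [7]. We realize it in (TP) with a smooth load.

**Proposition 4.1.** *Let $\Omega\subset\mathbb R^2$ be an annulus. There is $f\in{\rm C}^\infty([0,T]\times\overline\Omega)$, with $f(0)=0$, for which the conditions in (H1) and (H2) hold at every $t<T$, but at which the map $f\mapsto U[f](T)$ of (TP) is not directionally differentiable.*

*Proof.* Radial data give radial solutions, whose traces are pairs of numbers. By Hopf's lemma,
$$A(v_1,v_2)=\big(a_1(v_1-b_1v_2),\,a_2(v_2-b_2v_1)\big),\qquad a_i>0,\quad0<b_i<1.$$
Every smooth radial boundary load comes from a smooth $f$, since the normal derivatives of $U^0[f]$ can be prescribed.

With $x=t/(T-t)$, put $s_1=\exp(-x^2)$ and $s_2=\exp(-x^2+x\sin x)$. These functions are smooth on $[0,T]$ and decrease from $1$ to $0$. Take $\ell=(1-s_1,s_2-1)$. Then $u=0$, and $|\lambda|<1$ before $T$.

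Let $h=\beta(t)(a_1,-a_2)$, where $\beta$ is smooth, $\beta(0)=0$, and $\beta=1$ on $[T/2,T]$. Write the perturbed trace as $(p_1,-p_2)$. For small $\tau$, nothing slips before $T/2$. Afterwards the two relevant slacks are
$$s_1+a_1(p_1+b_1p_2-\tau),\qquad s_2+a_2(p_2+b_2p_1-\tau).$$

Choose $r_n\uparrow T$ with $s_1(r_n)/s_2(r_n)\to0$, and let $\tau=\sqrt{s_1(r_n)s_2(r_n)}$. Replace $s_1$ by $\hat s_1=\max(s_1,s_1(r_n))$. By (1), this changes the solution by $O(s_1(r_n))=o(\tau)$. For large $n$, the modified problem has the solution
$$p_1=(\tau-\hat s_1/a_1)^+,\qquad p_2=(\tau-b_2p_1(T)-s_2/a_2)^+.$$
Indeed the first circle slips only before $r_n$, and the second only after it. Hence $(p_1,p_2)(T)/\tau\to(1,1-b_2)$.

There are also times tending to $T$ along which $s_2/s_1\to0$. They give the different limit $(1-b_1,1)$. ∎

## 5 Concluding remarks

The link between Tresca friction and Signorini's conditions found in [1] extends to quasistatic evolutions under (H1) or (H2), with a chain of Signorini problems in place of a single one. Section 4 shows why a restriction is needed. When opposite slip zones are activated together, the response can depend on their order of activation, and this order can depend on the size of the perturbation.

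Several questions are not settled here. We have not proved that the derivative is linear in the direction under (H2). For elasticity, we do not cover a whole arc reaching the threshold at once, even at nonzero speed. Three-dimensional elasticity, where the slip direction rotates, and Coulomb friction also remain outside our analysis.

## A Two properties of the planar problem

Let $d=2$. By the standard theory of elliptic boundary operators [11], $A$ is a classical pseudodifferential operator of order one on $\Gamma$. It is real, symmetric and coercive. In arclength, its principal symbol is therefore $c(x)|\xi|$, with $c$ smooth and positive. Its kernel is smooth off the diagonal, and near the diagonal
$$A(x,y)=-\frac{c(x)}{\pi|x-y|^2}+O(|x-y|^{-1}).\tag{19}$$

**Proposition A.1.** *For all small $\varepsilon>0$ one can write $A=B+Q_0$, where $Q_0$ has a smooth symmetric kernel and $B$ is a coercive Markov operator on $V$ of range $\varepsilon$, that is, its kernel vanishes for $|x-y|\ge\varepsilon$.*

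*Proof.* Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. Give $Q_0$ the kernel $\chi(|x-y|/\varepsilon)A(x,y)$.

By (19), the kernel of $B=A-Q_0$ is nonpositive off the diagonal. For smooth $\varphi$ and $\eta>0$, the functions $(\varphi-\eta)^+$ and $(\varphi+\eta)^-$ have disjoint supports, so their $B$-product is nonpositive. The Markov property follows by passing to the limit.

Again by (19), $Q_01\to-\infty$ uniformly as $\varepsilon\to0$. Hence $B1>0$ for small $\varepsilon$. The operator $B$ is bounded below with compact resolvent. By the Markov property, its lowest eigenvalue has a nonnegative eigenfunction. Testing with $1$ shows that this eigenvalue is positive. Gårding's inequality then gives coercivity. ∎

**Proposition A.2.** *Let $\ell\in{\rm W}^{1,1}(0,T;{\rm H}^1(\Gamma))$ with $\ell(0)=0$, and put $M=\int_0^T\|\ell'\|_{{\rm H}^1}$. The force of the Tresca evolution starting from $u(0)=0$ is continuous on $[0,T]\times\Gamma$. For $x,y$ sufficiently close,*
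$$|\lambda(t,x)-\lambda(t,y)|\le CM\,\big|\log|x-y|\big|^{-1/2},$$
*where $C$ depends only on $\Gamma$ and $A$.*

*Proof.* Fix a splitting $A=B+Q_0$. Let $X=c\,\partial_x$, and let $T_z$ denote composition with the flow of $X$ at time $z$. The Poisson bracket of $c\xi$ and $c|\xi|$ vanishes. So $[X,B]$ has order zero, and
$$\|[B,T_z]\|_{{\rm L}^2\to{\rm L}^2}\le C|z|\qquad(|z|\le1).$$

The friction law is pointwise. Therefore $(u,\lambda)$ and $(T_zu,T_z\lambda)$ are Tresca evolutions for $B$, with loads
$$\ell-Q_0u\qquad\text{and}\qquad T_z(\ell-Q_0u)+[B,T_z]u.$$
Since $\int\|u'\|\le CM$, the load rates differ by at most $CM|z|$ in ${\rm L}^1(0,T;{\rm L}^2)$. Lemma 2.4 with $\rho=R\varphi$ gives
$$\int_\Gamma|\varphi|\,|T_z\lambda(t)-\lambda(t)|\le CM|z|\,\|\varphi\|.$$
Thus $X\lambda(t)$ is a measure, and $\int\varphi\,{\rm d}|X\lambda(t)|\le CM\|\varphi\|$ for smooth $\varphi\ge0$.

On an arc of small length $r$, a logarithmic cut-off provides such a function equal to $1$, with $\|\varphi\|\le C|\log r|^{-1/2}$. This proves the estimate. Joint continuity follows from this equicontinuity and from $\lambda\in{\rm C}([0,T];V^*)$. ∎
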